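\documentclass[11pt]{article}
\usepackage[margin=1.1in]{geometry}
\usepackage{amsmath,amssymb,amsthm}
\numberwithin{equation}{section}

\newtheorem{thm}{Theorem}[section]
\newtheorem{lem}[thm]{Lemma}
\newtheorem{prop}[thm]{Proposition}
\newtheorem{assum}[thm]{Assumption}
\theoremstyle{definition}
\newtheorem{rem}[thm]{Remark}

\newcommand{\E}{\mathbb{E}}
\newcommand{\R}{\mathbb{R}}
\newcommand{\cX}{\mathcal{X}}
\newcommand{\cF}{\mathcal{F}}
\newcommand{\cV}{\mathcal{V}}
\newcommand{\cW}{\mathcal{W}}
\newcommand{\eps}{\varepsilon}
\newcommand{\norm}[1]{\|#1\|_0}

\title{\bf A Short Proof of the Error Estimate for Learning Stochastic Controls with Unknown Drifts and Running Rewards}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Ma, Wang, Zhang, and Zhou learn the value gradient and the Gibbs exponent of an entropy-regularized control problem by minimizing a fixed-point loss. Their main theorem bounds the learning error, on a small time horizon, by the loss and the square root of the time step. We give a short, self-contained proof for the same scheme under the same assumption. We treat the value function as the exact solution of a linear recursion along the Euler chain, and handle the kernel of the scheme by one Gaussian integration by parts. The proof needs no continuous-time variational process, no Bismut--Elworthy--Li formula, and no strong convergence estimate. It also shows that the horizon need not be small. The convergence of values and policies, including the multi-period version, follows.
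\end{abstract}

\noindent{\bf Keywords.} Exploratory HJB equation, reinforcement learning, a posteriori error estimate, Euler scheme, Gaussian integration by parts.

\section{Introduction}

A controller can often watch a system and collect rewards without knowing the drift or the running reward as functions. Wang, Zariphopoulou, and Zhou \cite{WZZ} model learning in this situation by randomized controls with an entropy bonus, which leads to an {\it exploratory} Hamilton--Jacobi--Bellman (HJB) equation. Jia and Zhou \cite{JZ} develop $q$-learning in this framework. For any such algorithm one would like to know that a small training loss forces a small error.

Ma, Wang, Zhang, and Zhou \cite{MWZZ} obtain such a guarantee when the diffusion coefficient $\sigma$ is known and uncontrolled. They learn a pair $(v^*,w^*)$, consisting of the gradient of the value function and the exponent of the optimal policy. This pair is an approximate fixed point of two data-driven mappings on a time grid of step $h$, and the loss is the fixed-point residual. Their main result \cite[Theorem 3.9]{MWZZ} says that, on a sufficiently small horizon, the error is at most a constant times the loss, plus $O(\sqrt h)$. Their Theorems 3.10, 4.1 and 4.2 build on it.

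Most of their proof concerns the term $O(\sqrt h)$. They represent $v^*$ by the Bismut--Elworthy--Li formula \cite{Bismut,EL} along a driftless diffusion. They then quote strong convergence rates for the Euler approximations of this diffusion and of its variational process, and estimate four kinds of error terms. The last of these compares two singular kernels. K.~Zhang \cite{KZ} extends the method to time-inconsistent problems. That paper assumes twice differentiable coefficients and dispenses with a bound on the third derivative of the value function, but it too relies on the continuous-time representation and on strong convergence rates.

In this paper we avoid the comparison of continuous and discrete paths. The value function solves a linear recursion along the Euler chain {\it exactly}, provided that its source term is changed by $O(\sqrt h)$. The effect of this change is controlled by the same inequality that controls the learning error. What remains is a property of the Euler chain alone, and it follows from a Gaussian integration by parts. Beyond elementary estimates we use only It\^o's formula, It\^o's isometry, and Rademacher's theorem; no result of \cite{MWZZ} is invoked. There are two by-products. First, we use only that $\sigma_x$ is bounded, which is all that the standing assumption provides, whereas the usual proof of the strong rate for the variational process needs regularity of $\sigma_x$. Second, the estimate holds on every finite horizon.

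The ingredients have precedents. The scheme is that of \cite{MWZZ}, and so are the inequality \eqref{G} and the coupling bound on $Z$ in Proposition \ref{prop-maps}. The consistency of the second mapping under a merely Lipschitz gradient appears in \cite[Lemma 4.2]{KZ}. Telescoping the solution of a PDE along an Euler chain is the classical method for weak errors; see Talay and Tubaro \cite{TT}. Lemma \ref{lem-ibp} carries out the averaging argument of Elworthy and Li \cite{EL} in discrete time. Geiss, Labart, and Luoto \cite[Proposition 2.1]{GLL} prove a related approximate formula for a scalar random walk scheme with smoother coefficients. Schemes with such kernels, based on the representation of Ma and Zhang \cite{MZ}, are analyzed by Turkedjiev \cite{Tur} and by Gobet and Turkedjiev \cite{GT}, who obtain stability from singular Gronwall inequalities. For that step we use the exponential weight of Bielecki \cite{Bie}. Our contribution is to combine these tools so that the strong error analysis is not needed.

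We recall the scheme and outline the argument in \S\ref{sect-problem}. The main theorem is proved in \S\ref{sect-single}, and \S\ref{sect-multi} derives the multi-period results from it. After the conclusions in \S\ref{sect-conclusion}, an Appendix proves two routine lemmas.

\section{Problem Formulation}\label{sect-problem}

\noindent{\bf Notations.} We write $|\cdot|$ for the Euclidean norm of a vector or matrix, $M:M':=\operatorname{tr}(M^\top M')$, and $\norm{\cdot}$ for the supremum norm. The Lipschitz constant of a function $\varphi$ on $\R^d$ is $[\varphi]$. If it is finite, then $\varphi$ is differentiable almost everywhere (Rademacher's theorem), and $\varphi_x$ denotes its derivative.

\subsection{The exploratory HJB equation}

Let $B$ be a $d$-dimensional Brownian motion with filtration $(\cF_t)$, let $A$ be a measurable subset of a Euclidean space with $0<|A|<\infty$, and let $\lambda,T>0$. The data are a drift $b(t,x,a)\in\R^d$, a diffusion coefficient $\sigma(t,x)\in\R^{d\times d}$, and rewards $r(t,x,a)$ and $g(x)$. For bounded measurable $w$, put
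\[
Gw(t,x):=\lambda\ln\int_A e^{w(t,x,a)/\lambda}\,da .
\]
Since $G$ is monotone and commutes with the addition of constants,
\begin{equation}\label{G}
|Gw(t,x)-Gw'(t',x')|\le \sup_{a\in A}|w(t,x,a)-w'(t',x',a)|.
\end{equation}
The control problem enters only through the HJB equation for its value function:
\begin{equation}\label{HJB}
u^*_t+\tfrac12\sigma\sigma^\top:u^*_{xx}+Gw^*=0,\quad u^*(T,\cdot)=g,\qquad
v^*:=u^*_x,\quad w^*:=b\cdot v^*+r .
\end{equation}
The optimal policy is $\pi^*(t,x,a)=\Gamma(t,x,v^*(t,x),a)$, where $\Gamma(t,x,z,\cdot)$ is the probability density on $A$ proportional to $\exp\big((b(t,x,\cdot)\cdot z+r(t,x,\cdot))/\lambda\big)$. We work throughout under \cite[Assumption 3.1]{MWZZ}, which reads as follows.

\begin{assum}\label{assum}
For some constants $L_0,L_1,L_*>0$:

(i) $|b|,|\sigma|,|r|\le L_0$ and $\sigma\sigma^\top\ge L_0^{-1}I_d$;

(ii) $b,r$ are measurable in $a$, and each $\phi\in\{b,\sigma,r\}$ satisfies, uniformly in $a$,
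\[
|\phi(t,x)-\phi(t',x')|\le L_1\big(|t-t'|^{1/2}+|x-x'|\big);
\]

(iii) $u^*$ is the classical solution of \eqref{HJB}, and $\norm{u^*_x}+\norm{u^*_{xx}}+\norm{u^*_{xxx}}\le L_*$.
\end{assum}

\subsection{The mappings and the loss}

Let $K\ge1$, $h:=T/K$, $t_j:=jh$, and $\Delta B_j:=B_{t_j}-B_{t_{j-1}}$. For a function $\phi$ of time and other variables we write $\phi_j:=\phi(t_j,\cdot)$. When $u^*,v^*,w^*,\pi^*$ are compared with functions on the grid, they are restricted to the grid.

Fix a starting point $(t_k,x)$, which we suppress from the notation. The Euler chain and its variational process start from $\cX_k=x$ and $\nabla\cX_k=I_d$, and evolve by
\begin{equation}\label{chain}
\cX_{j+1}=\cX_j+\sigma(t_j,\cX_j)\Delta B_{j+1},\qquad
\nabla\cX_{j+1}=\Big(I_d+\sum_{l=1}^d\sigma^l_x(t_j,\cX_j)\Delta B^l_{j+1}\Big)\nabla\cX_j,
\end{equation}
where $\sigma^l$ is the $l$-th column of $\sigma$. For $i>k$ the kernel is
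\begin{equation}\label{N}
N_i:=\frac1{t_i-t_k}\sum_{j=k+1}^{i}M_j,\qquad
M_j:=\big(\sigma^{-1}(t_{j-1},\cX_{j-1})\nabla\cX_{j-1}\big)^\top\Delta B_j .
\end{equation}
Let $X^a$ solve $dX^a_s=b(s,X^a_s,a)ds+\sigma(s,X^a_s)dB_s$ with $X^a_{t_k}=x$, and put $Z:=X^a_{t_{k+1}}-\cX_{k+1}$. Denote by $\cV_K$ and $\cW_K$ the spaces of bounded measurable grid functions $v(t_k,x)\in\R^d$ and $w(t_k,x,a)\in\R$. The mappings and the loss of \cite{MWZZ} are
\begin{align}
\Phi(w)(t_k,x)&:=\E\Big[(\nabla\cX_K)^\top g_x(\cX_K)+h\sum_{j=k+1}^{K-1}Gw_j(\cX_j)N_j\Big],\label{Phi}\\
\Psi(v)(t_k,x,a)&:=\frac1h\,\E\Big[\int_0^1v_k(\cX_{k+1}+\theta Z)\,d\theta\cdot Z\Big]+r(t_k,x,a),\label{Psi}\\
J(v,w)&:=\norm{\Phi(w)-v}+\norm{\Psi(v)-w}.\label{J}
\end{align}
A pair is an {\it $\eps$-minimizer} if its loss is at most $\inf J+\eps$.

\begin{rem}
(i) On the null set where $\sigma(t_j,\cdot)$ is not differentiable, the entries of $\sigma_x$ may be given any measurable values in $[-L_1,L_1]$. To define $\Psi$ at $t_K$, we freeze the coefficients in time after $T$. As in the analysis of \cite{MWZZ}, one Brownian motion drives both $X^a$ and $\cX$.

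(ii) The candidates in \cite{MWZZ} are bounded and continuous. We allow measurable ones because $w^*$ need not be continuous in $a$. Our error estimate holds for every pair, and the statements on $\eps$-minimizers hold in every subclass that contains $(v^*,w^*)$.
\end{rem}

\subsection{Plan of the proof}

For $0\le j<K$ introduce the transition operator of the chain and the one-step defect of $u^*$:
\begin{equation}\label{f}
P_j\varphi(y):=\E\big[\varphi\big(y+\sigma(t_j,y)\Delta B_{j+1}\big)\big],\qquad
f_j:=\frac{u^*_j-P_ju^*_{j+1}}h .
\end{equation}
By telescoping,
\begin{equation}\label{exact}
u^*_k(x)=\E\Big[g(\cX_K)+h\sum_{j=k}^{K-1}f_j(\cX_j)\Big].
\end{equation}
Compare this with \eqref{Phi}. We will show that $f_j$ is Lipschitz and within $O(\sqrt h)$ of $Gw^*_j$. We will also show that, for a Lipschitz function of $\cX_j$, multiplying by $N_j$ under the expectation amounts to differentiating in $x$, up to $O(\sqrt h)$. Thus $\Phi(w^*)$ is the gradient of \eqref{exact}, up to $O(\sqrt h)$.

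\section{A Single Time Period}\label{sect-single}

Fix any $\bar T<\infty$ and let $T\le\bar T$. Below, $C$ is a constant that depends only on $d,L_0,L_1,\bar T$, and $C_*$ is a constant of the form $C(1+L_*)$. Both may vary between occurrences. The first two lemmas are proved in the Appendix.

\begin{lem}\label{lem-moments}
For $k<j\le K$,
\[
\E|\nabla\cX_j|^2\le C,\qquad \E|\nabla\cX_j-\nabla\cX_{j-1}|^2\le Ch,\qquad \E|N_j|^2\le \frac{C}{t_j-t_k}.
\]
Moreover, $[P_j\varphi]\le(1+Ch)[\varphi]$ for all $0\le j<K$ and all Lipschitz $\varphi$.
\end{lem}

\begin{lem}\label{lem-defect}
For $0\le j<K$,
\[
[f_j]\le C_*,\qquad \norm{f_j-Gw^*_j}\le C_*\sqrt h,\qquad \norm{v^*_{j+1}-v^*_j}\le C_*h .
\]
\end{lem}

For $j>k$, the vector $\cX_j$ is a non-degenerate Gaussian given $\cF_{t_{j-1}}$, so it has a density. Hence, for any Lipschitz $\varphi:\R^d\to\R$, we may define
\[
D_j\varphi:=\E\big[(\nabla\cX_j)^\top\varphi_x(\cX_j)\big].
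\]
The next lemma is the key step.

\begin{lem}\label{lem-ibp}
Let $\varphi:\R^d\to\R$ be Lipschitz. Then

(i) $D_j(P_j\varphi)=D_{j+1}\varphi$ for $k<j<K$;

(ii) $\big|\E[\varphi(\cX_i)N_i]-D_i\varphi\big|\le C[\varphi]\sqrt h$ for $k<i\le K$.
\end{lem}

\begin{proof}
(i) Let $\sigma(t_j,\cdot)$ be differentiable at $y$. Almost surely $\varphi$ is differentiable at the Gaussian point $y+\sigma(t_j,y)\Delta B_{j+1}$, so the chain rule and dominated convergence give
\[
(P_j\varphi)_x(y)=\E\Big[\Big(I_d+\sum_l\sigma^l_x(t_j,y)\Delta B^l_{j+1}\Big)^{\!\top}\varphi_x\big(y+\sigma(t_j,y)\Delta B_{j+1}\big)\Big].
\]
Since $\cX_j$ has a density, we may put $y=\cX_j$. Multiply by $(\nabla\cX_j)^\top$, take expectations, and use \eqref{chain}.

(ii) For $k<j\le i$ let $\varphi^j:=P_j\cdots P_{i-1}\varphi$, with $\varphi^i=\varphi$. Then $\E[\varphi(\cX_i)\,|\,\cF_{t_j}]=\varphi^j(\cX_j)$. Also $[\varphi^j]\le C[\varphi]$ by Lemma \ref{lem-moments}, and $D_j\varphi^j=D_i\varphi$ by (i).

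For Lipschitz $\psi$, integration by parts against the Gaussian density gives $\E[\psi(\Delta B_j)\Delta B_j]=h\,\E[\psi_x(\Delta B_j)]$. Apply this, given $\cF_{t_{j-1}}$, to $\psi(z)=\varphi^j(\cX_{j-1}+\sigma(t_{j-1},\cX_{j-1})z)$. The factor $\sigma^\top$ in $\psi_x$ cancels the factor $(\sigma^{-1})^\top$ in $M_j$, and we get
\[
\frac1h\,\E[\varphi(\cX_i)M_j]=\frac1h\,\E[\varphi^j(\cX_j)M_j]=\E\big[(\nabla\cX_{j-1})^\top\varphi^j_x(\cX_j)\big].
\]
The right side differs from $D_j\varphi^j=D_i\varphi$ by at most $[\varphi^j]\,\E|\nabla\cX_j-\nabla\cX_{j-1}|\le C[\varphi]\sqrt h$. Now average over $j=k+1,\dots,i$.
\end{proof}

We can now compare each mapping directly with the true solution.

\begin{prop}\label{prop-maps}
For all $(v,w)\in\cV_K\times\cW_K$ and $0\le k\le K$,
\begin{align}
\norm{\Phi(w)_k-v^*_k}&\le C\sum_{j=k+1}^{K-1}\frac{h}{\sqrt{t_j-t_k}}\,\norm{w_j-w^*_j}+C_*\sqrt h,\label{Phiest}\\
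\norm{\Psi(v)_k-w^*_k}&\le C\norm{v_k-v^*_k}+C_*\sqrt h .\label{Psiest}
\end{align}
In particular, $J(v^*,w^*)\le C_*\sqrt h$.
\end{prop}

\begin{proof}
Since $\Phi(w)_K=g_x=v^*_K$, we may take $k<K$ in \eqref{Phiest}. By Lemma \ref{lem-ibp}-(i), $hD_jf_j=D_ju^*_j-D_{j+1}u^*_{j+1}$ for $k<j<K$. Summing, we find that the first term of \eqref{Phi} is $D_Kg=D_{k+1}u^*_{k+1}-h\sum_{j=k+1}^{K-1}D_jf_j$. Therefore
\begin{equation}\label{key}
\begin{aligned}
\Phi(w)_k(x)=D_{k+1}u^*_{k+1}&+h\sum_{j=k+1}^{K-1}\Big(\E[f_j(\cX_j)N_j]-D_jf_j\Big)\\
&+h\sum_{j=k+1}^{K-1}\E\big[(Gw_j-f_j)(\cX_j)N_j\big].
\end{aligned}
\end{equation}
By Lemmas \ref{lem-moments} and \ref{lem-defect},
\[
|D_{k+1}u^*_{k+1}-v^*_k(x)|\le L_*\E|\nabla\cX_{k+1}-I_d|+L_*\E|\cX_{k+1}-x|+\norm{v^*_{k+1}-v^*_k}\le C_*\sqrt h .
\]
The second term of \eqref{key} is bounded by $C_*\sqrt h$, by Lemma \ref{lem-ibp}-(ii) and $[f_j]\le C_*$. In the third, \eqref{G} and Lemma \ref{lem-defect} give $\norm{Gw_j-f_j}\le\norm{w_j-w^*_j}+C_*\sqrt h$, while $\E|N_j|\le C/\sqrt{t_j-t_k}$. Since $\sum_{j=k+1}^{K-1} h/\sqrt{t_j-t_k}\le2\sqrt T$, we obtain \eqref{Phiest}.

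For \eqref{Psiest}, write
\[
Z=\int_{t_k}^{t_{k+1}}b(s,X^a_s,a)\,ds+\int_{t_k}^{t_{k+1}}\big(\sigma(s,X^a_s)-\sigma(t_k,x)\big)\,dB_s .
\]
On this interval $\E|X^a_s-x|^2\le Ch$, because $b$ and $\sigma$ are bounded. Assumption \ref{assum} and It\^o's isometry then give $\E|Z|^2\le Ch^2$ and $|h^{-1}\E Z-b(t_k,x,a)|\le C\sqrt h$. Denoting by $V$ the $d\theta$-integral in \eqref{Psi}, we have
\[
\Psi(v)_k(x,a)-w^*_k(x,a)=h^{-1}\E\big[(V-v^*_k(x))\cdot Z\big]+v^*_k(x)\cdot\big(h^{-1}\E Z-b(t_k,x,a)\big).
\]
Since $|V-v^*_k(x)|\le\norm{v_k-v^*_k}+L_*(|\cX_{k+1}-x|+|Z|)$, the Cauchy--Schwarz inequality yields \eqref{Psiest}.
\end{proof}

We come to the main result. It contains \cite[Theorem 3.9]{MWZZ}, and shows that the threshold $\delta$ on the horizon in that theorem can be any positive number.

\begin{thm}\label{thm-main}
For every $\bar T<\infty$ there is a constant $C$, depending only on $d,L_0,L_1,\bar T$, such that for all $T\le\bar T$, $K\ge1$ and $(v,w)\in\cV_K\times\cW_K$,
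\begin{equation}\label{main}
\norm{\Phi(w)-v^*}+\norm{\Psi(v)-w^*}\le C\,J(v,w)+C(1+L_*)\sqrt h .
\end{equation}
\end{thm}

\begin{proof}
Put $\eta:=J(v,w)+(1+L_*)\sqrt h$ and $e_k:=\norm{\Phi(w)_k-v^*_k}$; these are finite by Proposition \ref{prop-maps}. Since $\norm{v_k-v^*_k}\le e_k+\eta$, \eqref{Psiest} gives
\begin{equation}\label{west}
\norm{\Psi(v)_k-w^*_k}\le C(e_k+\eta),\qquad\text{and hence}\qquad \norm{w_k-w^*_k}\le C(e_k+\eta).
\end{equation}
Inserting this in \eqref{Phiest}, we find a constant $C_0=C_0(d,L_0,L_1,\bar T)$ such that
\[
e_k\le C_0\eta+C_0\sum_{j=k+1}^{K-1}\frac{h\,e_j}{\sqrt{t_j-t_k}} .
\]
Choose $\beta$ with $C_0\int_0^\infty e^{-\beta s}s^{-1/2}ds=\frac12$, and let $m:=\max_k e^{-\beta(T-t_k)}e_k$. Multiply the last inequality by $e^{-\beta(T-t_k)}$. As $e^{-\beta s}s^{-1/2}$ is decreasing,
\[
m\le C_0\eta+C_0m\sum_{n\ge1}\frac{h\,e^{-\beta nh}}{\sqrt{nh}}\le C_0\eta+\frac m2 .
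\]
Thus $e_k\le2C_0e^{\beta\bar T}\eta$ for all $k$, and \eqref{west} completes the proof.
\end{proof}

From a pair $(v,w)$ the scheme produces $\bar v:=\Phi(w)$, $\bar w:=\Psi(v)$, and
\begin{equation}\label{outputs}
\bar u_k(x):=\E\Big[g(\cX_K)+h\sum_{j=k}^{K-1}G\bar w_j(\cX_j)\Big],\qquad
\bar\pi_k(x,a):=\Gamma(t_k,x,\bar v_k(x),a).
\end{equation}
We write $C_{L_*}$ for a constant that depends only on $d,L_0,L_1,\bar T,\lambda,|A|$ and $L_*$.

\begin{thm}\label{thm-conv}
Let $T\le\bar T$ and $0<\eps\le1$. For all large $K$ we have $J(v^*,w^*)\le\eps$, and every $\eps$-minimizer of $J$ satisfies
\[
\norm{\bar v-v^*}+\norm{\bar w-w^*}+\norm{\bar u-u^*}+\norm{\bar\pi-\pi^*}\le C_{L_*}\eps .
\]
\end{thm}

\begin{proof}
Take $K$ so large that $C_*\sqrt h\le\eps$. Then $J(v^*,w^*)\le\eps$, so an $\eps$-minimizer has loss at most $2\eps$, and Theorem \ref{thm-main} bounds the first two terms. Subtracting \eqref{exact} from \eqref{outputs}, and using \eqref{G} and Lemma \ref{lem-defect}, we get
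\begin{equation}\label{uest}
\norm{\bar u-u^*}\le T\big(\norm{\bar w-w^*}+C_*\sqrt h\big).
\end{equation}
Finally, the definition of $\Gamma$ gives $|\ln(\bar\pi/\pi^*)|\le 2L_0\norm{\bar v-v^*}/\lambda$ and $\pi^*\le|A|^{-1}e^{2L_0(1+L_*)/\lambda}$. Hence
\begin{equation}\label{piest}
\norm{\bar\pi-\pi^*}\le C_{L_*}\big(e^{2L_0\norm{\bar v-v^*}/\lambda}-1\big),
\end{equation}
which is at most $C_{L_*}\eps$ because $\eps\le1$.
\end{proof}

This contains \cite[Theorem 3.10]{MWZZ}, which asserts the existence of one such minimizer for each $\eps>0$: when $\eps>1$, take a $1$-minimizer.

\section{Multiple Time Periods}\label{sect-multi}

Theorem \ref{thm-main} already covers every horizon, but its constant grows quickly with $\bar T$, and the experiments in \cite{MWZZ} favor training on successive short periods. We therefore derive the estimates for that procedure as well.

Let $T$ be arbitrary and $T_i:=iT/S$, where $S\ge T$ is an integer. Divide each period $[T_i,T_{i+1}]$ into $K$ steps of size $h=T/(SK)$, and take $\bar T=1$ in all constants. Given a bounded measurable $\zeta^{i+1}:\R^d\to\R^d$, define $\Phi^i,\Psi^i,J^i$ by \eqref{Phi}--\eqref{J} on $[T_i,T_{i+1}]$, with $\zeta^{i+1}$ in place of $g_x$. The next two results are Theorems 4.1 and 4.2 of \cite{MWZZ}.

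\begin{thm}\label{thm-period}
If $\norm{\zeta^{i+1}-v^*(T_{i+1},\cdot)}\le c\sqrt h$, then $J^i(v^*,w^*)\le C_*(1+c)\sqrt h$, and every bounded measurable pair $(v,w)$ on the grid of $[T_i,T_{i+1}]$ satisfies
\[
\norm{\Phi^i(w)-v^*}+\norm{\Psi^i(v)-w^*}\le CJ^i(v,w)+C_*(1+c)\sqrt h .
\]
\end{thm}

\begin{proof}
Assumption \ref{assum} holds on $[T_i,T_{i+1}]$ with terminal reward $u^*(T_{i+1},\cdot)$. So for $\zeta^{i+1}=v^*(T_{i+1},\cdot)$ the claims follow from Proposition \ref{prop-maps} and Theorem \ref{thm-main}. Passing to the given $\zeta^{i+1}$ changes $\Phi^i(w)$, and hence $J^i(v,w)$, by at most $Cc\sqrt h$, since $\E|\nabla\cX_K|\le C$.
\end{proof}

Let $\Lambda\ge3$ be at least three times each constant $C,C_*$ in Theorem \ref{thm-period} and \eqref{uest}, and set
\[
c_S:=0,\qquad c_i:=2\Lambda^2(1+c_{i+1}),\qquad \eps_i:=2\Lambda(1+c_{i+1})\sqrt h .
\]
Start from $\zeta^S:=g_x$ and $\bar u^S(T,\cdot):=g$. For $i=S-1,\dots,0$, choose an $\eps_i$-minimizer $(v^i,w^i)$ of $J^i$, and put $\bar v^i:=\Phi^i(w^i)$, $\bar w^i:=\Psi^i(v^i)$ and $\zeta^i:=\bar v^i(T_i,\cdot)$. Define $\bar u^i,\bar\pi^i$ by \eqref{outputs} on $[T_i,T_{i+1}]$, with $\bar u^{i+1}(T_{i+1},\cdot)$ in place of $g$.

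\begin{thm}\label{thm-multi}
For $0\le i<S$,
\[
\norm{\bar v^i-v^*}+\norm{\bar w^i-w^*}\le c_i\sqrt h,\qquad \norm{\bar u^i-u^*}\le2c_i\sqrt h .
\]
Moreover, $\norm{\bar\pi^i-\pi^*}\le C_{L_*}c_i\sqrt h$ as soon as $c_i\sqrt h\le1$.\footnote{The proof of the policy estimate in \cite[Theorem 4.2]{MWZZ} makes the same restriction on the step size.}
\end{thm}

\begin{proof}
We use backward induction. Suppose that the errors of $\zeta^{i+1}$ and $\bar u^{i+1}(T_{i+1},\cdot)$ are at most $c_{i+1}\sqrt h$ and $2c_{i+1}\sqrt h$, as they are for $i=S-1$. Theorem \ref{thm-period} gives $J^i(v^i,w^i)\le2\eps_i$, and then
\[
\norm{\bar v^i-v^*}+\norm{\bar w^i-w^*}\le\tfrac23\Lambda\eps_i+\tfrac16\eps_i\le\Lambda\eps_i=c_i\sqrt h .
\]
Adding the terminal error to \eqref{uest}, we get $\norm{\bar u^i-u^*}\le(2c_{i+1}+c_i+\Lambda)\sqrt h\le2c_i\sqrt h$. This closes the induction. The policy estimate follows from \eqref{piest}.
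\end{proof}

\section{Conclusions}\label{sect-conclusion}

The error estimate of \cite{MWZZ} follows from the identity \eqref{key}, which involves only the Euler chain and the one-step defect of the value function. We have not treated the separate one-dimensional model with controlled diffusion in \cite[\S6]{MWZZ}. The bound on $u^*_{xxx}$ enters only through Lemma \ref{lem-defect}. In view of \cite{KZ}, it would be interesting to know whether that bound can be dropped while $\sigma$ remains merely Lipschitz.

\section{Appendix}

For $s\in[t_j,t_{j+1}]$ let $\xi^y_s:=y+\sigma(t_j,y)(B_s-B_{t_j})$. As $\sigma$ is bounded and Lipschitz and the Brownian increment is centered,
\begin{equation}\label{xi}
\E|\xi^y_s-y|^2\le Ch,\qquad \E|\xi^y_s-\xi^{y'}_s|^2\le(1+Ch)|y-y'|^2 .
\end{equation}

\subsection{Proof of Lemma \ref{lem-moments}}

By \eqref{chain}, $\nabla\cX_j-\nabla\cX_{j-1}$ is a martingale difference with conditional second moment at most $Ch|\nabla\cX_{j-1}|^2$. Hence $\E|\nabla\cX_j|^2\le d(1+Ch)^K\le C$, and the second bound follows. Since $\sigma^{-1}$ is bounded, the $M_j$ are martingale differences with $\E|M_j|^2\le Ch$, which gives the third bound. The estimate of $[P_j\varphi]$ follows from \eqref{xi} with $s=t_{j+1}$. \qed

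\subsection{Proof of Lemma \ref{lem-defect}}

Put $Q:=\frac12\sigma\sigma^\top$. By Assumption \ref{assum} and \eqref{G}, the functions $w^*$, $Gw^*$ and $Q:u^*_{xx}$ are $C_*$-Lipschitz in $x$. By \eqref{HJB}, so is $u^*_t$. Integrating in time gives
\[
\norm{v^*(s,\cdot)-v^*(t,\cdot)}=[u^*(s,\cdot)-u^*(t,\cdot)]\le C_*|s-t| .
\]
This proves the third bound. It also shows that $w^*$, and hence $Gw^*$, is $\frac12$-H\"older in time with constant $C_*$. Next, It\^o's formula for $u^*(s,\xi^y_s)$ and \eqref{HJB} give
\begin{gather*}
f_j(y)=\frac1h\int_{t_j}^{t_{j+1}}\E\big[F(s,\xi^y_s,y)\big]ds,\quad\text{where}\\
F(s,z,y):=Gw^*(s,z)+\big(Q(s,z)-Q(t_j,y)\big):u^*_{xx}(s,z).
\end{gather*}
The function $F$ is $C_*$-Lipschitz in $(z,y)$, and $|F(s,z,y)-Gw^*_j(y)|\le C_*(\sqrt h+|z-y|)$ for $s\in[t_j,t_{j+1}]$. The first two bounds now follow from \eqref{xi}. \qed

\end{document}
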